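# Distributed Learning with Users Who See Their Gradients: The Optimal Rate of Cooperation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the repeated game of Akbay and Zhang, in which a fusion center pays bounded rewards so that users send noisy gradients instead of pure noise. We let each user look at his gradient before he acts. We assume bounded population gradients, isotropic Gaussian gradient noise of variance $\sigma^2$, privacy noise of variance $\nu^2$, and defective reports with the same covariance as cooperative ones. Full cooperation is then impossible under every reward scheme. In each fixed dimension, as the discount factor $\delta$ tends to one, the smallest defection rate of a best-responding user is

$$(1-\delta)^{\alpha+o(1)},\qquad \alpha=\frac{\tanh\tau}{\tau},\qquad \cosh\tau=1+\frac{\nu^2}{\sigma^2}.$$

The lower bound covers arbitrary memory and arbitrary use of the other users' reports. A scheme built from Hermite functions attains it without knowing the gradient, even at stationary points. Uniformly in the dimension, we determine the exponent within a factor of three. For users who cannot influence the iterates or the classifier, we also find the exact fixed-dimension exponent of memory-one schemes, which include the adaptive zero-determinant strategies. It is strictly smaller than $\alpha$.

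## 1 Introduction

Federated learning relies on reports that the fusion center (FC) cannot verify. Akbay and Zhang [1] model this as a repeated game. In each round a user either sends his gradient with privacy noise, at a cost, or sends pure noise for free. The FC classifies the report and pays according to an adaptive zero-determinant (ZD) strategy. Full cooperation is the best response to the ZD strategy that she emulates [1, Remark 2].

That conclusion concerns user strategies that depend only on past actions. However, the cost in [1] is a privacy cost, and in Algorithm 1 of [1] the user computes his gradient before he forms his report. He can therefore withhold the gradients that would be scored badly. We ask how much cooperation any FC can obtain from such a *selective* user.

Some defection is unavoidable. The pure-noise report has the law of a cooperative report made from a fictitious zero-mean gradient. Defecting thus amounts to drawing a new gradient for free, and not every gradient can score above average. The question is how rare the below-average gradients can be made.

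**Challenges and Contributions.** The privacy noise smooths whatever score the FC assigns. Confining low scores to a rare set of gradients requires a large score, while bounded rewards limit both its range and its variance. Moreover, selective users avoid the reports that are penalized, so a large score need not have a large variance in actual play. Under the assumptions of Section 2, and with $H=1/(1-\delta)$, we prove the following.

- In fixed dimension, every scheme leaves a defection rate of at least $H^{-\alpha-o(1)}$. Uniformly in the dimension, the same holds with an exponent at most $3\alpha$ (Theorem 1).
- An explicit scheme holds every best response to $H^{-\alpha+o(1)}$, in every dimension (Theorem 2).
- In fixed dimension and with exogenous iterates, the best memory-one rate is $H^{-\beta+o(1)}$, for an explicit $\beta<\alpha$ (Theorem 3). As $\nu/\sigma\to\infty$, we have $\beta\sim\sigma^2/(4\nu^2)$, whereas $\alpha\sim1/\log(\nu^2/\sigma^2)$.

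The scheme also gives a convergence guarantee with no lower bound on the gradient norm (Corollary 1). Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## 2 Distributed Learning with Selective Users as Repeated Games

The FC minimizes $F:\mathbb R^n\to\mathbb R$ with $K$ users. We describe the game of one user and omit his index.

**Stage Game: Timing and Payoffs.** In round $t=0,1,\dots$, the FC broadcasts $\theta_t$. The user observes his stochastic gradient $X_t$ and then chooses $B_t\in\{0,1\}$. His report is

$$Y_t=\begin{cases}X_t+N_t,&B_t=1\ \text{(cooperate)},\\ \Upsilon_t,&B_t=0\ \text{(defect)}.\end{cases}$$

He sees $N_t$ or $\Upsilon_t$ only after choosing. The FC sees all reports and chooses $A_t\in\{0,1\}$. The user receives $rA_t-cB_t$, where $r>c>0$.

**Assumption 1.** *Given the past and $\theta_t$, the vectors*

$$X_t\sim\mathcal N(\nabla F(\theta_t),\sigma^2I),\qquad N_t\sim\mathcal N(0,\nu^2I),\qquad\Upsilon_t\sim\mathcal N(0,(\sigma^2+\nu^2)I)$$

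*are independent of each other and across users. Here $\sigma,\nu>0$, and $\|\nabla F\|\le G\sigma$ everywhere.*

This is the isotropic version of the homoscedastic Gaussian model in [1, Section 3.1].

**Repeated Games and Defection Rates.** A *scheme* is a randomized rule, to which the FC commits, that determines rewards and iterates from all reports received so far. A user observes the iterates and his own gradients, actions, reports and rewards. He knows $F$ and maximizes the expectation of

$$U=\sum_{t\ge0}\delta^t(rA_t-cB_t).$$

A *best response* is an optimal strategy given the scheme and arbitrary strategies of the other users. One exists because this is a discounted decision problem with two actions [3]. The user's *defection rate* is

$$\mathsf D=\frac1H\sum_{t\ge0}\delta^t\,\mathbb P(B_t=0).$$

**Normalization.** Put

$$\rho=\frac{\sigma}{\sqrt{\sigma^2+\nu^2}},\quad s=\sqrt{1-\rho^2},\quad x_t=\frac{X_t}\sigma,\quad y_t=\frac{Y_t}{\sqrt{\sigma^2+\nu^2}},\quad\mu_t=\frac{\nabla F(\theta_t)}\sigma.$$

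Write $\gamma_\mu$ for the measure $\mathcal N(\mu,I)$ and for its density. Let $\gamma=\gamma_0$ and $\gamma(f)=\int f\,d\gamma$. Then $x_t\sim\gamma_{\mu_t}$. A function $f$ of the report has mean $\gamma(f)$ after defection. After cooperation at $x$, it has mean

$$\mathsf Tf(x)=\int f(\rho x+sz)\,\gamma(dz).$$

The Ornstein–Uhlenbeck operator $\mathsf T$ is self-adjoint on $L^2(\gamma)$ and preserves means. With $\cosh\tau=\rho^{-2}$, define

$$\alpha=\frac{\tanh\tau}\tau,\qquad\bar\alpha=\min\Big\{1,\frac1{\log(1/\rho)}\Big\},\qquad\beta=\frac{1-s}{1+s}.$$

These satisfy

$$\beta<\rho^2<\alpha\le\bar\alpha\le3\alpha.\tag{1}$$

The first three inequalities follow from $\rho^2=(1-s)(1+s)$, $\sinh\tau>\tau$, $\tanh\tau\le\min\{1,\tau\}$ and $\log\cosh\tau\le\tau$. For the last, use $\alpha>1/3$ when $\tau\le2.7$, and $\bar\alpha\le2/(\tau-\log2)$ otherwise.

Constants and thresholds for "large $H$" may depend on $r,c,\rho,G$ and a tolerance $\eta\in(0,1)$. They depend on $n$ only where stated. They never depend on $K$, the scheme, or the other users.

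## 3 Optimal Incentives for Selective Users

Assumption 1 holds throughout this section.

### 3.1 The Incentive Constraint

Let $h_t$ be the user's history just before he sees $x_t$. It includes $\theta_t$.

**Lemma 1.** *For every best response there are $h_t$-measurable functions $w_t:\mathbb R^n\to[-cH,rH]$ such that:*

*(i) almost surely, the user defects at almost every $x$ with $\mathsf Tw_t(x)-c<\gamma(w_t)$;*

*(ii) $\sum_t\delta^{2t}\,\mathbb E\operatorname{Var}(w_t(y_t)\mid h_t)\le CH^2$.*

**Remark 1.** Since $\gamma(\mathsf Tw_t)=\gamma(w_t)$, the set in (i) has positive measure. Full cooperation is therefore impossible for every $\delta<1$ and every reward size.

### 3.2 A Lower Bound for Every Scheme

The next lemma gives the cost of confining defection to a small set.

**Lemma 2.** *Let $f\in L^2(\gamma)$ have mean zero. Suppose $\mathsf Tf\ge1$ almost everywhere outside a set $S$ with $\gamma(S)\le\varepsilon\le1/2$.*

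*(a) If $\varepsilon\le\varepsilon_0(n,\rho,\eta)$, then $\gamma(f^2)\ge\varepsilon^{-1/\alpha+\eta}$.*

*(b) In every dimension, $\gamma(f^2)\ge(4\varepsilon)^{-1/\bar\alpha}$.*

**Theorem 1.** *For every scheme, all strategies of the other users, and every best response:*

*(a) $\mathsf D\ge H^{-\alpha-\eta}$ for all $H$ above a threshold that may depend on $n$;*

*(b) $\mathsf D\ge H^{-\bar\alpha-\eta}$ for all $H$ above a threshold independent of $n$.*

The theorem applies to every Nash equilibrium. It holds even if the FC knows $F$, and even if the gradient stays bounded away from zero.

### 3.3 A Matching Scheme for the Fusion Center

Let $\omega=(r-c)/6$. The FC scores only the first coordinate $y^{(1)}$ of each report.

**Lemma 3.** *There is $\eta_0>0$ such that, for large $H$, there are $f:\mathbb R\to\mathbb R$ and $a\in\mathbb R$ with the following properties for all $|\mu|\le G$:*

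*(i) $\gamma(f)=0$, and $\mathsf Tf(x)\ge c+\omega$ for $x\le a$;*

*(ii) $\gamma_\mu((a,\infty))\le H^{-\alpha+\eta}$;*

*(iii) $\int(\mathsf Tf-c-\omega)_+\,d\gamma_\mu\le\omega$;*

*(iv) $\|f\|_\infty\le H^{1-\eta_0}$ and $\int f^2d\gamma_\mu\le H^{1-\eta_0}$.*

Part (iv) is what makes the exponent attainable. Bounded rewards allow a score of range about $H$ and variance about $H$. The function that is nearly extremal for the variance constraint also meets the range constraint.

**Algorithm 1: SGD with Hermite scores.** Let $\ell=\lfloor\omega H/r\rfloor$, $J=\lceil\log^2H\rceil$ and $W=\sum_{i<\ell}\delta^i$. Fix a step size $\lambda$ and set $\vartheta_0=\dots=\vartheta_{J-1}=\theta_0$. Block $j$ consists of rounds $j\ell,\dots,(j+1)\ell-1$. No rewards are paid in block $0$. For $j=0,1,\dots$:

1. Broadcast $\vartheta_j$ throughout block $j$.
2. For each user, compute $Z_j=\sum_{i<\ell}\delta^i\big(2\omega+f(y^{(1)}_{j\ell+i})\big)$.
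3. In each round of block $j+1$, reward him independently with probability $Z_j/(r\delta^\ell W)$, clipped to $[0,1]$.
4. Set $\vartheta_{j+J}=\vartheta_j-\lambda\widehat m_j$, where $\widehat m_j$ is the average of the $K\ell$ reports in block $j$.

The delay in step 4 makes it unprofitable to steer the iterates. The *prescribed rule* is to cooperate exactly when $\mathsf Tf(x_t^{(1)})\ge c$.

**Theorem 2.** *Run Algorithm 1 with $H$ above a threshold independent of $n$. Whatever the other users do, every best response has $\mathsf D\le CH^{-\alpha+\eta}$. In each block, its expected number of defections with $x_t^{(1)}\le a$ is at most $H^{-10}$. The prescribed rule has expected payoff within $H^{-10}$ of the optimum.*

Since $\eta$ is arbitrary, Theorems 1(a) and 2 give the optimal rate $H^{-\alpha+o(1)}$ in each fixed dimension.

**Remark 2.** Theorem 2 covers stationary points. There, the two actions of a user who cannot see his gradient produce the same law of reports, so he never cooperates. Near the optimum, the user's private look at his gradient is what makes incentives possible.

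### 3.4 The Limit of Memory-One Strategies

Call a scheme *memory-one* if its iterates form a deterministic sequence and

$$\mathbb P(A_t=1\mid\text{past},y_t)=\pi_t(A_{t-1},y_t)$$

for deterministic functions $\pi_t$ and a given $A_{-1}$. The adaptive ZD strategies of [1] have this form when the iterates and gradient estimates are treated as given sequences. The class also allows any nonlinear, time-varying classifier. Treating those sequences as given is a restriction, and only this subsection makes it.

**Theorem 3.** *Fix $n$, and let $H$ be large.*

*(a) Under every memory-one scheme, every best response has $\mathsf D\ge H^{-\beta-\eta}$.*

*(b) There is a memory-one reward rule with a linear classifier under which, for every deterministic sequence of iterates, every best response has $\mathsf D\le H^{-\beta+\eta}$.*

Thus no choice of classifier closes the polynomial gap between memory-one rewards and Algorithm 1.

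### 3.5 Convergence Results

**Corollary 1.** *Suppose $F$ is $L$-smooth and bounded below by $F_{\inf}$, and let $\lambda\le1/(4L)$. Suppose each user plays a best response to Algorithm 1 or follows the prescribed rule. For $H$ above a threshold that may also depend on $n,\sigma,\nu$, and for every integer $I\ge1$,*

$$\frac1{IJ\ell}\sum_{t<IJ\ell}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{2(F(\theta_0)-F_{\inf})}{\lambda I}+\frac{2L\lambda n(\sigma^2+\nu^2)}{K\ell}+H^{-2\alpha+\eta}.$$

This bound needs neither the lower bound on the gradient estimate in [1, Assumption 1] nor knowledge of the users' strategies. We do not claim that its last term is optimal.

## 4 Numerical Illustration

The table evaluates the three exponents. A larger exponent means less defection.

| $\nu^2/\sigma^2$ | memory-one $\beta$ | optimal $\alpha$ | dimension-free bound $\bar\alpha$ |
|---|---|---|---|
| 0.1 | 0.537 | 0.939 | 1 |
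| 1 | 0.172 | 0.658 | 1 |
| 10 | 0.024 | 0.322 | 0.834 |
| 100 | 0.0025 | 0.188 | 0.433 |

The ratio $\alpha/\beta$ is largest for the most private users. These are asymptotic exponents, and we make no claim about moderate $H$.

## 5 Future Directions

When $n$ grows with $H$, our bounds leave the exponent between $\alpha$ and $\bar\alpha$. We have kept the two actions and the constant privacy cost of [1]. Arbitrary fabricated reports, users uncertain about $F$, and costs that account for the information leaked by selection would each change the problem. For $K\ge2$, Theorem 2 controls every best response and gives an approximate equilibrium. We do not prove that an exact equilibrium exists.

## Appendix A: Related Work

**Incentives in distributed learning.** ZD strategies originate in [15]. They were extended to noisy games in [8] and to gradient reporting in [1]. Payment rules for SGD have been designed for hidden batch sizes [2] and for scaled or noisy gradients [4, 5]. We know of no earlier rate for defection that depends on the realized gradient.

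**Monitoring and patience.** The closest general tool is due to Sugaya and Wolitzky [17], who bound incentives by discounting, monitoring precision and payoff variance. Lemma 1(ii) is their variance decomposition applied to our game. It does not by itself give a rate, because the defection set is endogenous and changes the law under which the variance is measured. Rates of convergence to efficiency are studied in [9, 18]. Here the exponent varies continuously over $(0,1)$ with the privacy noise.

Privacy as an obstacle to repeated-game incentives appears in [13], and agents who see the noise before acting appear in [6]. Our blocks follow Radner's review strategies [16]. The tail test in Theorem 3(b) follows Mirrlees [11].

**Gaussian analysis.** The diagonalization of Gaussian kernels by Hermite functions is classical; see [19]. Lemma 2(b) adapts the standard hypercontractive comparison of moments [12, Chapter 9]. A related problem, approximating a Gaussian by compactly supported measures, is studied in [14]. We have not found the sharp exponent of Lemmas 2(a) and 3 in the literature.

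## Appendix B: Gaussian Tools and Proof of Lemma 2

**Change of measure.** Let $\Lambda=\exp(2G\sqrt{\log H}+G^2/2)=H^{o(1)}$. For $\|\mu\|\le G$, let $\mathcal Z_\mu=\{x:|\langle x,\mu\rangle|\le2G\sqrt{\log H}\}$. Then

$$\gamma(\mathcal Z_\mu^c)\le2H^{-2},\qquad\Lambda^{-1}\le\gamma_\mu/\gamma\le\Lambda\ \text{ on }\mathcal Z_\mu.\tag{2}$$

**Hypercontractivity.** Let $\mathsf T_\varrho$ denote $\mathsf T$ with $\varrho$ in place of $\rho$. For $1<p\le q$ and $\varrho^2\le(p-1)/(q-1)$, we have $\|\mathsf T_\varrho g\|_{L^q(\gamma)}\le\|g\|_{L^p(\gamma)}$ [12, Chapter 11].

**Hermite functions.** Let $\psi_j$ be the orthonormal Hermite functions in $L^2(\mathbb R)$. Each is a polynomial of degree $j$ times $e^{-x^2/2}$, and $|\psi_j|\le1$ [10]. The identity $\int x^2\psi_j^2=j+\frac12$ and Cauchy–Schwarz give $\|\psi_j\|_1\le C\sqrt{1+j}$. Mehler's formula states that, for $u>0$,

$$\sum_je^{-uj}\psi_j(x)\psi_j(x')=C_u\exp\Big(-\frac{\coth u}2\Big(x^2+x'^2-\frac{2xx'}{\cosh u}\Big)\Big).\tag{3}$$

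Put $k=\coth\tau$. For a multi-index $j$, let $e_j(x)=\prod_ik^{1/4}\psi_{j_i}(\sqrt k\,x_i)$. Setting $x=x'$ in (3) gives

$$e_j(x)^2\le C\exp\big(ud-k\|x\|^2\tanh(u/2)\big)\qquad\text{for }|j|\le d.$$

Given $\xi>0$, choose $u$ so small that $\tanh(u/2)>u/(2+2\xi)$. Then, for some $\xi'>0$,

$$|e_j(x)|\le Ce^{-\xi'\|x\|^2}\qquad\text{if }|j|\le d\text{ and }k\|x\|^2\ge2(1+\xi)d.\tag{4}$$

Here $C$ may depend on $n$ and $\xi$.

**Diagonalization.** Define $\mathcal M:L^2(\gamma)\to L^2(dx)$ by $\mathcal Mf=\gamma\cdot\mathsf Tf$. Its adjoint is $\mathcal M^*g=\mathsf Tg$. Hence the kernel of $\mathcal M\mathcal M^*$ is the joint density of two standard Gaussian vectors with correlation $\rho^2=1/\cosh\tau$. Since $1/(1-\rho^4)=k\coth\tau$, this density is a constant multiple of (3) at $u=\tau$ and $(\sqrt kx,\sqrt kx')$, in each coordinate. Therefore, for some $\kappa=\kappa(\rho)>0$,

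$$\mathcal M\mathcal M^*e_j=\kappa^ne^{-\tau|j|}e_j.\tag{5}$$

**Proof of Lemma 2.** Let $v=\mathcal Mf$. It has integral zero, is nonnegative off $S$, and satisfies $\int_{S^c}v\ge1/2$. Thus

$$\|v\|_1\ge1,\qquad\int_S|v|\ge\tfrac12\|v\|_1.\tag{6}$$

*(a)* Constants may depend on $n$. Fix a small $\xi>0$. Let $d$ be the largest integer with $\varepsilon\le e^{-(1+2\xi)d\tanh\tau}$, and put $R^2=2(1+\xi)d\tanh\tau$.

The part of $S$ inside the centered ball of radius $R$ has Lebesgue measure at most $Ce^{R^2/2}\varepsilon\le Ce^{-\xi d\tanh\tau}$. Outside that ball, (4) applies. So there is $\xi''>0$ with

$$\int_S|e_j|\le Ce^{-\xi''d}\qquad\text{for all }|j|\le d.$$

The coefficients $v_j=\int ve_j$ satisfy $|v_j|\le C\|v\|_1$. By (5), they also satisfy

$$|v_j|=|\langle f,\mathcal M^*e_j\rangle_\gamma|\le Ce^{-\tau|j|/2}\gamma(f^2)^{1/2}.$$

Expand $v=\sum v_je_j$ in (6). Use the first coefficient bound for $|j|\le d$ and the second for $|j|>d$. This gives

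$$\tfrac12\|v\|_1\le Cd^ne^{-\xi''d}\|v\|_1+Cd^{2n}e^{-\tau d/2}\gamma(f^2)^{1/2}.$$

For large $d$, the first term on the right is at most $\|v\|_1/4$. Hence $\gamma(f^2)\ge e^{\tau d}/(Cd^{4n})$. Since $e^{\tau(d+1)}\ge\varepsilon^{-1/((1+2\xi)\alpha)}$, a small enough $\xi$ proves (a).

*(b)* Here norms are taken in $\gamma$. Put $g=\mathsf Tf$ and $b=\log(1/\rho)$. By (6) and Cauchy–Schwarz,

$$\|g\|_2\ge\|g\|_1\ge1,\qquad\|g\|_2/\|g\|_1\ge(4\varepsilon)^{-1/2}.\tag{7}$$

In particular, $\|f\|_2^2\ge\|g\|_2^2\ge1/(4\varepsilon)$.

Take $p$ slightly above $2$, and let $\zeta=\log(p-1)/(2b)$. Hypercontractivity, followed by Hölder's inequality on the Hermite coefficients, gives

$$\|g\|_p\le\|\mathsf T_{\rho^{1-\zeta}}f\|_2\le\|g\|_2^{1-\zeta}\|f\|_2^\zeta.$$

Also $\|g\|_2\le\|g\|_1^\chi\|g\|_p^{1-\chi}$ with $\chi=(p-2)/(2p-2)$. Together these give

$$\|g\|_2/\|g\|_1\le(\|f\|_2/\|g\|_2)^{\zeta(1-\chi)/\chi}.$$

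The exponent tends to $1/b$ as $p\downarrow2$. By (7), $\|f\|_2^2\ge(4\varepsilon)^{-b}$. Since $1/\bar\alpha=\max\{1,b\}$, this proves (b). ∎

## Appendix C: Proof of the Lower Bound

**Proof of Lemma 1.** Define

$$w_t(y)=\mathbb E\Big[rA_t+\sum_{i>t}\delta^{i-t}(rA_i-cB_i)\ \Big|\ h_t,\ y_t=y\Big].$$

Given $h_t$, the report has a positive density. So $w_t$ is defined almost everywhere.

Consider the following deviation. The user applies any action rule in round $t$ and observes his report $y$. He then draws a fictitious pair $(x_t,B_t)$ from its original conditional law given $(h_t,y)$, and continues his original strategy as if that pair had occurred. The other players see his data and action only through $y$. His expected continuation payoff is therefore exactly $w_t(y)$.

At $x$, cooperation thus yields $\mathsf Tw_t(x)-c$ and defection yields $\gamma(w_t)$. Optimality gives (i).

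Up to an $h_t$-measurable term,

$$\mathbb E[U\mid h_t,y_t]=\delta^t\big(w_t(y_t)-c\,\mathbb P(B_t=1\mid h_t,y_t)\big).$$

The increments $\mathbb E[U\mid h_t,y_t]-\mathbb E[U\mid h_t]$ are orthogonal. Their second moments therefore sum to at most $\operatorname{Var}U\le(r+c)^2H^2$. Removing the bounded term $c\,\mathbb P(B_t=1\mid h_t,y_t)$ costs a factor of two and an additive $O(H)$. This proves (ii). ∎

**Proof of Theorem 1.** Let $\alpha_*=\alpha$ in part (a) and $\alpha_*=\bar\alpha$ in part (b). Let $\varepsilon_t=\mathbb P(B_t=0\mid h_t)$. We first show that, for large $H$,

$$\varepsilon_t\le H^{-\alpha_*-\eta}\quad\Longrightarrow\quad\operatorname{Var}(w_t(y_t)\mid h_t)\ge c^2H^{1+\eta/8}.\tag{8}$$

Fix such a history, and set $f=(w_t-\gamma(w_t))/c$. Let $S$ be the union of $\mathcal Z_{\mu_t}^c$ and the set of $x$ at which the user cooperates with probability below $1/2$. By (2),

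$$\gamma(S)\le2\Lambda\varepsilon_t+2H^{-2}\le H^{-\alpha_*-\eta/2}.$$

Lemma 1(i) gives $\mathsf Tf\ge1$ off $S$. Lemma 2 then gives $\gamma(f^2)\ge H^{1+\eta/4}$.

We now transfer this bound to the actual law of the report. By (2), its density is at least

$$\frac{\gamma(y)\,(1-\mathsf T\mathbf 1_S(y))}{2\Lambda}.$$

This is at least $\gamma(y)/(4\Lambda)$ outside the set $S'=\{\mathsf T\mathbf 1_S>1/2\}$.

Because $\alpha>\rho^2$, we can fix $p$ so large that $q=1+(p-1)/\rho^2$ satisfies $q/p\ge1/\alpha$. Markov's inequality and hypercontractivity give

$$\gamma(S')\le2^q\gamma(S)^{q/p}\le2^q/H.$$

Let $z=\mathbb E[f(y_t)\mid h_t]$. Since $\gamma(f)=0$ and $|f-z|\le CH$,

$$H^{1+\eta/4}\le\gamma\big((f-z)^2\big)\le4\Lambda\operatorname{Var}(f(y_t)\mid h_t)+CH.$$

This proves (8). The dimension enters only through Lemma 2(a).

By (8) and Lemma 1(ii),

$$\sum_t\delta^{2t}\,\mathbb P(\varepsilon_t\le H^{-\alpha_*-\eta})\le CH^{1-\eta/8}\le H/4.$$

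On the other hand, $\sum_t\delta^{2t}\ge H/2$. Since $\delta^t\ge\delta^{2t}$, we obtain $\mathsf D\ge\frac14H^{-\alpha_*-\eta}$. Applying this with $\eta/2$ completes the proof. ∎

## Appendix D: Analysis of Algorithm 1

**Proof of Lemma 3.** We work in dimension one. For a small $\xi>0$, set

$$d=\Big\lfloor\frac{(1-\xi)\log H}\tau\Big\rfloor,\quad d'=\Big\lfloor\frac{d-1}2\Big\rfloor,\quad b=\sqrt{\frac{4(1-\xi)d'}k},\quad a=(1-\xi)b.$$

Then $a^2/2=((1-\xi)^4\alpha+o(1))\log H$. This gives (ii) when $\xi$ is small.

Let $\chi_j(x)=(k/2)^{1/4}\psi_j(\sqrt{k/2}\,x)$. The generating function of the Hermite polynomials gives

$$\chi_0(x-b)=\sum_{j\ge0}\sqrt{p_j}\,\chi_j(x),$$

where $(p_j)$ is the Poisson law with mean $kb^2/4=(1-\xi)d'$. Define

$$g=\sum_{j\le d'}\sqrt{p_j}\,\chi_j,\qquad v(x)=(x-a)\,g(x)^2.$$

The function $v$ is a polynomial of degree at most $d$ times $e^{-kx^2/2}$. Hence $v=\sum_{j\le d}v_je_j$. Also $v\le0$ on $(-\infty,a]$ and $v\ge0$ elsewhere.

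The Poisson tail bound gives $\|g-\chi_0(\cdot-b)\|_2^2\le e^{-\Omega(d)}$. Moreover, $\chi_0(\cdot-b)^2$ is the $\mathcal N(b,1/k)$ density, and $b-a=\Omega(\sqrt d)$. Therefore

$$\int g^2\to1,\qquad\int_{-\infty}^{a+1}g^2\le e^{-\Omega(d)}.$$

We have $|g|\le C\sqrt d$ everywhere. By (4), rescaled from $k$ to $k/2$, we also have $|g(x)|\le C\sqrt d\,e^{-\Omega(x^2)}$ for $|x|\ge2\sqrt d$. Splitting the integrals at $|x|=2\sqrt d$ gives

$$\int_{-\infty}^a|v(x)|e^{G|x|}dx\to0,\qquad\|v\|_2\le d^C.\tag{9}$$

In particular, $V:=\int v\ge\int_{a+1}^\infty g^2-o(1)\ge1/2$.

Now define

$$\phi=\frac1{\kappa V}\,\mathsf T\Big(\sum_{j\le d}e^{\tau j}v_je_j\Big),\qquad f=(c+\omega)(1-\phi).$$

By (5), $\mathcal M\phi=v/V$. Hence $\gamma(\phi)=1$ and

$$\mathsf Tf=(c+\omega)\Big(1-\frac v{V\gamma}\Big).$$

This proves (i). Part (iii) follows from (9), because $\gamma_\mu/\gamma\le e^{G|x|}$.

For (iv), equation (5) gives

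$$\gamma(\phi^2)=\frac1{\kappa V^2}\sum_{j\le d}e^{\tau j}v_j^2\le d^Ce^{\tau d}.$$

Since $\mathsf T$ contracts the supremum norm and the $e_j$ are uniformly bounded, we also have $\|\phi\|_\infty\le d^Ce^{\tau d}$. Both bounds are at most $H^{1-\xi+o(1)}$.

Finally, split $\int f^2d\gamma_\mu$ at $|y|=2\sqrt{\log H}$. The inner part is at most $\Lambda\gamma(f^2)$. The outer part is at most $H^{-2+o(1)}\|f\|_\infty^2$. So (iv) holds with $\eta_0=\xi/2$. ∎

**Proof of Theorem 2.** Bernoulli's inequality gives $r\delta^\ell\ge r-\omega=c+5\omega$. Hence $W=\Theta(H)$.

*One block.* Fix a block and condition on the full history at its start. Index its rounds by $i<\ell$, and let $\mu$ be its normalized gradient. Functions of one variable are applied to first coordinates. The block's costs and the rewards it earns have discounted value

$$\Pi=\operatorname{clip}_{[0,\,r\delta^\ell W]}(Z)-c\sum_i\delta^iB_i.$$

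Thus $\mathbb EU=\sum_j\delta^{j\ell}\,\mathbb E\Pi_j$.

Let $\Pi^{\rm lin}$ be the same expression without clipping. Then

$$\Pi^{\rm lin}-(Z-r\delta^\ell W)_+\le\Pi\le(\Pi^{\rm lin})_+.\tag{10}$$

Put $e(\mu)=\int(\mathsf Tf-c)_+d\gamma_\mu\ge0$. Let $z_i$ be the probability, given the past before round $i$, that the user defects with $x^{(1)}\le a$. By Lemma 3(i),

$$\mathbb E[f(y_i)-cB_i\mid\text{past}]=\mathbb E[(\mathsf Tf(x_i)-c)B_i\mid\text{past}]\le e(\mu)-\omega z_i.$$

Under the prescribed rule, $z_i=0$ and equality holds. Therefore $\Pi^{\rm lin}\le P+\mathcal R$, where $\mathcal R$ is a sum of martingale differences and

$$P=(2\omega+e(\mu))W-\omega\sum_i\delta^iz_i\ge\omega W.$$

Under any strategy, $f(y_i)^2$ is at most the sum of the squared scores of the two possible reports. By Lemma 3(iv), the increments of $\mathcal R$ are $O(H^{1-\eta_0})$, and their conditional variances sum to $O(H^{2-\eta_0})$.

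Freedman's inequality [7] bounds $\mathbb P(|\mathcal R|\ge u)$ by $2\exp(-u^2/(2V_0+2b_0u/3))$, where $b_0$ bounds the increments and $V_0$ bounds the total conditional variance. Take $u=\omega W$ and note that $|\mathcal R|=O(H^2)$. We obtain

$$\mathbb E(|\mathcal R|-\omega W)_+\le H^{-20}.$$

Since $P\ge\omega W$, we have $(P+\mathcal R)_+\le P+\mathcal R+(|\mathcal R|-\omega W)_+$. By (10), every strategy satisfies

$$\mathbb E\Pi\le(2\omega+e(\mu))W-\omega\,\mathbb E\sum_i\delta^iz_i+H^{-20}.\tag{11}$$

Under the prescribed rule, Lemma 3(iii) gives $\mathbb Ef(y_i)\le c+2\omega$. Hence $\mathbb EZ\le(c+4\omega)W\le r\delta^\ell W-\omega W$. The same concentration bound, applied to $Z$, and (10) give

$$\mathbb E\Pi\ge(2\omega+e(\mu))W-H^{-20}.\tag{12}$$

*All blocks.* Compare any strategy with the one that switches permanently to the prescribed rule at the start of block $j$. The iterates $\vartheta_j,\dots,\vartheta_{j+J-1}$ are already determined, so (11) and (12) apply to those blocks with the same gradients. The remaining blocks change the payoff by at most $(r+c)H\delta^{J\ell}$, which is smaller than every power of $1/H$.

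Measured at the start of block $j$, the expected gain from switching is therefore at least

$$\omega\,\mathbb E\sum_{i<\ell}\delta^iz_{j\ell+i}-H^{-19}.$$

Taking $j=0$ shows that the prescribed rule is within $H^{-19}$ of optimal. For a best response the gain is nonpositive. Since $\delta^\ell$ is bounded below, the expected number of defections in block $j$ with $x^{(1)}\le a$ is at most $H^{-10}$.

The event $x^{(1)}>a$ has probability at most $H^{-\alpha+\eta}$ in each round. The bound on $\mathsf D$ follows. ∎

**Proof of Corollary 1.** Run Algorithm 1 with a tolerance $\eta_1$ that is a small multiple of $\eta$. Write $\widehat m_j=\bar m_j+\mathcal E_j$, where $\bar m_j$ averages $X+N$ over all users and rounds of the block. Given the past, $\bar m_j$ has mean $\nabla F(\vartheta_j)$ and total variance $v_0=n(\sigma^2+\nu^2)/(K\ell)$.

The variable $\Xi=\|\Upsilon-X-N\|$ has bounded moments of every order. The norm $\|\mathcal E_j\|$ is at most the sum of two block averages:

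- The average of $\Xi\,\mathbf 1\{x^{(1)}>a\}$ has conditionally i.i.d. terms. By Hölder's inequality, their first two moments are $O(H^{-\alpha+2\eta_1})$. Its second moment is thus $O(H^{-2\alpha+4\eta_1}+H^{-1-\alpha+2\eta_1})$.
- The average of $\Xi\,\mathbf 1\{B=0,\ x^{(1)}\le a\}$ has second moment $O(H^{-5})$, by Jensen, Cauchy–Schwarz and Theorem 2.

Since $\alpha\le1$, we get $\mathbb E\|\mathcal E_j\|^2\le\frac25H^{-2\alpha+\eta}$. Smoothness, Young's inequality and $\lambda\le1/(4L)$ give

$$\mathbb EF(\vartheta_{j+J})\le\mathbb EF(\vartheta_j)-\tfrac\lambda2\mathbb E\|\nabla F(\vartheta_j)\|^2+L\lambda^2v_0+\tfrac54\lambda\,\mathbb E\|\mathcal E_j\|^2.$$

Summing over $j<IJ$ proves the claim. ∎

## Appendix E: Proof of Theorem 3

Let $V_t(A)\in[0,rH]$ be the user's optimal value in round $t$ when $A_{t-1}=A$. Put

$$\Delta_t=r+\delta\big(V_{t+1}(1)-V_{t+1}(0)\big),\qquad|\Delta_t|\le2rH.$$

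His continuation value after the report $y$ is

$$\delta V_{t+1}(0)+\Delta_t\pi_t(A,y)=\delta V_{t+1}(0)+(\Delta_t)_+-g(y),$$

where $g=g_{t,A}$ takes values in $[0,|\Delta_t|]$. Hence $V_t(A)=\delta V_{t+1}(0)+(\Delta_t)_+-l_t(A)$, with

$$l_t(A)=\int\min\{\mathsf Tg+c,\ \gamma(g)\}\,d\gamma_{\mu_t}\in[0,|\Delta_t|].$$

A best response defects on $S=\{\mathsf Tg+c>\gamma(g)\}$.

**Part (a).** Let $b_t=\max_A\min\{l_t(A),|\Delta_t|-l_t(A)\}$. Then

$$|\Delta_{t-1}|\le r+|l_t(1)-l_t(0)|\le r+|\Delta_t|-b_t.$$

Summing over $1\le t\le\lceil H\rceil$ gives $\sum b_t\le3r\lceil H\rceil$. So $b_t\le6r$ in at least half of these rounds.

We show that $\gamma_{\mu_t}(S)>H^{-\beta-\eta}$ in each such round, for both values of $A$. These rounds carry a constant share of the discounted weight, so this proves (a) after adjusting $\eta$. Suppose the inequality fails. Then (2) gives

$$\gamma(S)\le H^{-\beta-\eta/2}.\tag{13}$$

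*Case 1: $|\Delta_t|-l_t(A)\le6r$.* The function $\tilde g=|\Delta_t|-g$ is nonnegative and has $\gamma(\tilde g)\le6r$. Off $S$, we have $\mathsf T\tilde g\ge\gamma(\tilde g)+c$. Markov's inequality gives $\gamma(S)\ge c/(6r+c)$, contradicting (13).

*Case 2: $l_t(A)\le6r$.* Put $E=\gamma(g)$. Since $S^c$ is nonempty, $E\ge c$. The integral $\int_{S^c}\mathsf Tg\,d\gamma$ is at most $E-c$ by the definition of $S$. By (2) and $l_t(A)\le6r$, it is also at most $7r\Lambda$. Hence

$$\int_S\mathsf Tg\,d\gamma\ge\max\{c,\ E-7r\Lambda\}\ge\frac{cE}{c+7r\Lambda}.$$

The probability measure $Q=g\gamma/E$ therefore satisfies

$$\int\mathsf T\mathbf 1_S\,dQ\ge H^{-o(1)},\qquad\frac{dQ}{d\gamma}\le CH.$$

We next locate some of the mass of $Q$. Cauchy–Schwarz gives

$$\mathsf T\mathbf 1_S(y)\le\gamma(S)^{1/2}(1-\rho^4)^{-n/4}\exp\Big(\frac{\rho^2\|y\|^2}{2(1+\rho^2)}\Big)\le C\gamma(S)^{1/2}e^{\|y\|^2/4}.$$

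This is $O(H^{-\beta/4})$ when $\|y\|^2\le\beta\log H$. For fixed $\xi>0$, the density bound gives $Q(\|y\|^2>2(1+\xi)\log H)\le H^{-\xi+o(1)}$.

So the annulus $\beta\log H\le\|y\|^2\le2(1+\xi)\log H$ has $Q$-mass at least $H^{-o(1)}$. It can be covered by $O(\log^{n/2}H)$ unit balls centered in it. One of them, with center $y_0$, has $Q$-mass at least $H^{-o(1)}$.

Note that $\sqrt\beta=\rho/(1+s)$. Choose $u\in(\sqrt\beta,\rho)$ and $\xi>0$ with $(1+\xi)u^2<\beta+\eta/2$. For $\|x-uy_0\|\le1$,

$$\frac{\mathsf Tg(x)}E=\int s^{-n}\exp\Big(\frac{\|x\|^2}2-\frac{\|x-\rho y\|^2}{2s^2}\Big)Q(dy)\ge H^{-o(1)}\exp\Big(\frac{\|y_0\|^2}2\Big(u^2-\frac{(\rho-u)^2}{s^2}\Big)\Big).$$

The last bracket is positive and $\|y_0\|^2\ge\beta\log H$, so the right side exceeds one for large $H$. The unit ball around $uy_0$ therefore lies in $S$. This gives $\gamma(S)\ge H^{-(1+\xi)u^2-o(1)}$, contradicting (13).

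**Part (b).** Let $\mathcal Q$ be the standard Gaussian tail function. Put $p_0=2c/((r-c)H)$, and define $z,z'$ by $\mathcal Q(z)=2p_0$ and $\mathcal Q(z')=p_0$. The FC pays until the first report with $y^{(1)}>z$, and never pays from then on.

Defection triggers this stop with probability $2p_0$. Cooperation at $x$ triggers it with probability $p(x)=\mathcal Q((z-\rho x^{(1)})/s)$.

Let $a=(z-sz')/\rho$, so that $p(x)\le p_0$ exactly when $x^{(1)}\le a$. Both $z^2/2$ and $z'^2/2$ equal $(1+o(1))\log H$. Hence $a^2/2=(\beta+o(1))\log H$.

Call a strategy *regular* if, before the stop, it cooperates when $x^{(1)}\le a$ and defects when $p(x)>2p_0$. Writing $\mu=\mu_t^{(1)}$, its stopping probability in round $t$ is at most

$$\int_{-\infty}^a\exp\Big(-\frac{(x-\mu)^2}2-\frac{(z-\rho x)^2}{2s^2}\Big)dx+2p_0\,\mathcal Q(a-\mu).$$

The integrand is a Gaussian function with its peak at $\rho z+s^2\mu$, which exceeds $a$ for large $H$. The integral is therefore at most a constant times the integrand at $a$. The whole expression is at most $H^{-1-\beta+o(1)}$.

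A regular strategy thus spends a discounted fraction at most $H^{-\beta+o(1)}$ of the time after the stop. Consequently it has $\mathsf D\le H^{-\beta+o(1)}$.

This also shows that $V_t(1)\ge(r-c-o(1))H$, while $V_t(0)=0$. Hence $\Delta_t>(r-c)H/2$. Before the stop, the gain from cooperating at $x$ is $\Delta_t(2p_0-p(x))-c$. It is positive when $x^{(1)}\le a$ and negative when $p(x)>2p_0$. Every best response is therefore regular, which proves (b). ∎
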